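# Tight Policy Portfolios for Deployable Hypervolume under Arbitrarily Many Objectives in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective agent can be deployed as a finite portfolio of policies, one of which is drawn at the start of each episode. Its quality is then the hypervolume of the convex hull of their returns. Existing guarantees use a number of policies exponential in the number $m$ of objectives. We ask how many are actually needed to retain a $1-\varepsilon$ fraction of the optimal hypervolume. In a linear MDP with feature dimension $d\ge3$ and horizon $H$, the answer is bounded independently of $m$: $(\mathrm{poly}(d,H)/\varepsilon)^{H(d-2)/2}$ policies suffice, and this exponent is exact. If the portfolio must be fixed before rewards are revealed, $1/\varepsilon$ necessarily becomes $m/\varepsilon$. For general MDPs whose return set has dimension at most $r$, we determine the worst-case log-hypervolume loss of $L>r$ policies up to absolute constants, jointly in $m$, $r$ and $L$. Without a dimension bound, subexponential portfolios cannot asymptotically beat the per-objective ratio $1/e$ of a single Nash-welfare mixture. The main tool is a concentration theorem for hypervolume whose constants do not involve $m$.

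## 1. Introduction

In multi-objective reinforcement learning (MORL), each policy earns a vector of $m$ returns. Hu and Yu (2026) observe that a system holding several policies can randomize among them. They therefore score it by *deployable hypervolume*, the volume dominated by the convex hull of its returns. Their guarantee solves one scalarized problem for each point of a net of preference weights. A net of radius $\eta$ has order $\eta^{-(m-1)}$ points, which they call the $w$-net curse.

That is the cost of one construction. We ask about the object itself: **how many policies does it take to capture almost all of the deployable hypervolume of a linear MDP?** We separate three cases. In M1 the portfolio may depend on the rewards. In M2 it is chosen before they are revealed. In M3 we drop the linear structure and allow small budgets.

Returns of a linear MDP lie in an affine space of dimension at most $H(d-1)$, but three obstacles remain. (C1) The dominated region is still $m$-dimensional, and losing a fraction $\delta$ of each objective multiplies its volume by $(1-\delta)^m$. Uniform approximation therefore calls for accuracy $\varepsilon/m$. (C2) As $m$ grows, hypervolume can concentrate on a tiny, reward-dependent part of the return set. (C3) Treating the return set as a generic convex body gives the wrong exponent when $H>1$.

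**Contributions.** (M1) We prove that the worst-case portfolio size is $\Theta_{d,H}(\varepsilon^{-H(d-2)/2})$, with an upper bound uniform in $m$. (M2) We prove that reward-free portfolios have size $\Theta_{d,H}((m/\varepsilon)^{H(d-2)/2})$. (M3) We give a three-parameter law for arbitrary MDPs and a sharp $1/e$ barrier.

**Roadmap.** Section 2 compares earlier guarantees and Section 3 fixes the model. Section 4 addresses C1 and C2, Section 5 addresses C3, and Section 6 states the results. Proofs are in the appendix.

## 2. Related Work & Guarantee Alignment

Portfolio bounds depend on what is preserved and on when rewards become known.

The closest MORL result is that of Hu and Yu (2026, Theorems 6.7–6.8), which controls additive hypervolume error through a weight net. Convex coverage sets (Roijers et al., 2013) and approximate Pareto sets (Papadimitriou and Yannakakis, 2000; Diakonikolas and Yannakakis, 2008) preserve every scalarized value. So do the recent portfolios of Kim et al. (2026). Their general size bounds are exponential in $m$. Hypervolume subset selection (Bringmann et al., 2017) concerns unions of boxes without convexification.

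The strongest baseline we know for linear MDPs comes from convex geometry. Applying the theorem of Naszódi, Nazarov and Ryabogin (2020) to expected features gives $(Cm/\varepsilon)^{(H(d-1)-1)/2}$ policies. M1 removes $m$ and lowers the exponent to its optimal value.

We use several existing ideas. Decomposing by active constraints is in the spirit of Clarkson and Shor (1989). Our stagewise cover combines the coverings of Arya, da Fonseca and Mount (2024) with the order metric of Thompson (1963). The lower bounds are related to those of Elekes (1986) and Bárány and Füredi (1988) for ordinary volume, and one uses Maurey's sampling argument (Pisier, 1981). The factor $m^m/m!$ between a downward-closed convex set and its largest box is classical (Kahn and Kim, 1995). What is new in our barrier is that subexponential portfolios cannot improve its exponential rate.

## 3. Model and Protocols

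Throughout, $c,C>0$ are absolute constants that may change between occurrences.

### 3.1. Portfolios and hypervolume loss

Consider an MDP with finite state and action spaces, horizon $H$, a fixed initial distribution, and rewards in $[0,1]^m$. Let $v(\pi)$ be the expected return vector of $\pi$. Let $\mathcal C^*$ be the convex hull of the returns of deterministic Markov policies. For $X\subset\mathbb R^m_+$, write
$$D(X)=\{y\ge0:\ y\le x\text{ for some }x\in X\},\qquad \mathrm{HV}(X)=\mathrm{Vol}(D(X)).$$
We assume $\mathrm{HV}(\mathcal C^*)>0$.

**Definition 3.1** (Portfolio loss). A *portfolio* is a set $\Pi$ of deterministic Markov policies. Its loss is
$$\ell(\Pi)=\log\frac{\mathrm{HV}(\mathcal C^*)}{\mathrm{HV}(\mathrm{conv}\{v(\pi):\pi\in\Pi\})}.$$

A portfolio with loss at most $\varepsilon$ retains at least a $1-\varepsilon$ fraction of the hypervolume. Rescaling an objective does not change the loss.

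### 3.2. Linear MDPs

We use the model of Hu and Yu. There are features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. For each $h\in[H]$, every mean reward coordinate is linear in $\phi_h$, and $P_h(s'\mid s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$.

The *occupancy polytope* is
$$F=\{(1,\mathbb E_\pi\phi_1,\dots,\mathbb E_\pi\phi_H):\ \pi\text{ a randomized Markov policy}\}.$$
It is the convex hull of the vectors of deterministic Markov policies (Puterman, 1994). Returns are a linear function on $F$, also denoted $v$, and $v(F)=\mathcal C^*$. Since $\langle\phi_h,\sum_{s'}\mu_h(s')\rangle=1$, each feature block lies in an affine hyperplane. Hence $\dim F\le H(d-1)$.

### 3.3. Protocols

**Definition 3.2** (Reward-aware and reward-free size). $N_{\rm aware}(d,H,m,\varepsilon)$ is the least $L$ such that every linear MDP with these parameters has a portfolio of size at most $L$ and loss at most $\varepsilon$. For $N_{\rm free}(d,H,m,\varepsilon)$, one portfolio must work for all admissible $m$-objective rewards on the given features and dynamics.

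**Definition 3.3** (Worst-case loss). $\Lambda(m,r,L)$ is the supremum of $\min_{|\Pi|\le L}\ell(\Pi)$ over all MDPs with $m$ objectives and $\dim\mathcal C^*\le r$.

## 4. Deployable Hypervolume Concentration

In this section $F$ is any polytope with $1\le\dim F\le r$, where $r\ge2$. The map $v:F\to\mathbb R^m_+$ is affine, with $\mathrm{HV}(v(F))>0$.

### 4.1. A center adapted to the rewards

Let $x^*$ maximize the Nash welfare $\prod_i v_i$ on $F$. Rescale objectives so that $v(x^*)=\mathbf 1$, and define
$$\psi(x)=-2\sum_{i=1}^m\log\frac{1+v_i(x)}2,\qquad G=\{x\in F:\psi(x)\le r\}.$$
The function $\psi$ is convex and vanishes at $x^*$. It is nonnegative on $F$, because the Nash welfare of $(x+x^*)/2$ is at most one. The set $G$ is a convex body in the affine hull of $F$.

Let $g$ be the centroid of $G$ and put $o=(g+x^*)/2$. Write $\|\cdot\|_F\le\|\cdot\|_G$ for the gauges of $F-o$ and $G-o$, which need not be symmetric. Set
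$$Q_\delta=\{o+z:\ \|z\|_F^2+\delta\|z\|_G^2\le1\}\subset F.$$
This removes a boundary layer from $F$ that thickens away from $G$.

### 4.2. The concentration theorem

**Theorem 4.1** (Hypervolume concentration). *For all $\delta>0$ and $\lambda\in(0,1]$:*

1. $\mathrm{HV}(v(Q_\delta))\ge e^{-64r\delta}\,\mathrm{HV}(v(F))$.
2. $\mathrm{HV}\big(v(o+\lambda(G-o))\big)\ge\lambda^{5r}e^{-64r}\,\mathrm{HV}(v(F))$.
3. *If $r\le m$, then* $\prod_i v_i(x^*)\ge e^{-72r}(r/(em))^r\,\mathrm{HV}(v(F))$.

Parts 1 and 2 do not involve $m$. To prove them, we assign each dominated vector to a canonical point of $F$ that dominates it. Almost surely at most $r$ objectives are tight there. This turns hypervolume into a measure on $F$ whose density along each ray from $o$ is controlled by $r$ alone.

## 5. Stagewise Portfolio Construction

Now let $F$ be the occupancy polytope of a linear MDP with $d\ge3$, and put $k=H(d-2)$. Write $x\preceq x'$ if $x'-x$ lies in the cone generated by $F$.

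**Theorem 5.1** (Covering an order interval). *For any $o\in F$ and $0<a\le1\le b$, the set*
$$I(a,b)=\{x\in F:\ ao\preceq x\preceq bo\}$$
*lies in the convex hull of the occupancy vectors of at most $(CH^4b/a)^{k/2}$ deterministic policies.*

Appending a decision rule preserves $\preceq$, so the cover can be built one stage at a time. Each stage adds a convex fiber of dimension at most $d-1$ and contributes $(d-2)/2$ to the exponent.

**Construction 1** (Reward-aware portfolio).

1. Set $r=H(d-1)$ and $\delta=\varepsilon/(64r)$. Form the center $o$ of Section 4.1.
2. For every integer $j\ge0$ with $\delta4^j/8\le1$, apply Theorem 5.1 to $I(\delta4^j/8,\,(2r+3)2^j)$.
3. Output the union of these portfolios.

## 6. Main Results

### 6.1. M1: Portfolio size independent of the number of objectives

**Theorem 6.1** (Exact exponent in linear MDPs). *Let $d\ge3$, $k=H(d-2)$ and $\varepsilon\in(0,1]$. For every $m$,*
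$$N_{\rm aware}(d,H,m,\varepsilon)\le(Cd^2H^6/\varepsilon)^{k/2}.$$
*For every $m\ge2k$,*
$$N_{\rm aware}(d,H,m,\varepsilon)\ge(cdH/\varepsilon)^{k/2}.$$

*Remark* (The portfolio can come from preference weights). Replace each portfolio return by a dominating Pareto-optimal point of $\mathcal C^*$. That point lies in a face exposed by a strictly positive weight, and it mixes at most $H(d-1)+1$ vertices of this face. Each such vertex uniquely maximizes a nearby positive weight. The extra factor is absorbed in $C$. Thus an instance-dependent *weight set* of the size in Theorem 6.1 also suffices.

### 6.2. M2: The reward-aware vs reward-free separation

**Theorem 6.2** (Reward-free portfolios). *With $d,k,\varepsilon$ as above and any $m\ge1$,*
$$(cm/\varepsilon)^{k/2}\le N_{\rm free}(d,H,m,\varepsilon)\le(CdH^5m/\varepsilon)^{k/2}.$$

For fixed $d,H$, choosing policies before seeing rewards therefore costs a factor $\Theta(m^{H(d-2)/2})$, even when the dynamics are known.

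### 6.3. M3: A three-parameter law and the $1/e$ barrier

**Theorem 6.3** (All dimensions and budgets). *For all $2\le r\le m$ and $L\ge r+1$, with absolute implied constants,*
$$\Lambda(m,r,L)=\Theta\!\left(r\cdot\min\left\{\log\frac{em}{r},\ \log\frac1{1-L^{-2/(r-1)}}\right\}\right).$$

In particular, for $\varepsilon\le c$, the number of policies needed for loss $\varepsilon$ is $(\Theta(r/\varepsilon))^{(r-1)/2}$ for every $m\ge r$. When there is no dimension constraint, the leading constant can also be identified.

**Theorem 6.4** (Sharp barrier). *For $m\ge2$ and $L\ge m+1$,*
$$m-7m^{3/4}(\log L)^{1/4}\le\Lambda(m,m,L)\le m.$$
*Hence, if $\log L=o(m)$, the worst-case per-objective ratio $e^{-\Lambda(m,m,L)/m}$ tends to $1/e$. The single Nash-welfare mixture attains this limit.*

## 7. Discussion and Limitations

**Summary.** For deployable hypervolume, exponential growth in $m$ is unavoidable in general MDPs. Linear structure reduces it to polynomial growth for reward-free portfolios and removes it for reward-aware ones.

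**Limitations.** These are existence results for a known model. We make no claim about running time or sample complexity, and report no experiments. A planning error shared by all objectives is still amplified by $m$. The base in Theorem 6.1 is determined only up to a polynomial in $d,H$. We use reference point zero and episode-start randomization; recombining stored policies within an episode is a different deployment model.

# Appendix Roadmap

Appendix A states the imported results. Appendices B.1–B.2 prove the two tools, B.3–B.4 prove M1 and M2, and B.5–B.6 prove M3.

## A. External Tools and Theorem Blocks

In A.1–A.4, $K\subset\mathbb R^n$ is a convex body with centroid zero.

**Theorem A.1** (Naszódi, Nazarov and Ryabogin, 2020). *For $\eta\in(0,1/2)$ there is a polytope $P$ with at most $C^n\eta^{-(n-1)/2}$ vertices and $(1-\eta)K\subset P\subset K$.*

**Theorem A.2** (Arya, da Fonseca and Mount, 2024). *For $n\ge2$ and $\eta\in(0,1]$, $K$ is covered by at most $C^n\eta^{-(n-1)/2}$ convex bodies $z_j+S_j$ with $S_j=-S_j$ and $z_j+2S_j\subset(1+\eta)K$.*

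**Theorem A.3** (consequence of Naszódi, 2019, Theorem 1.2). *For $\vartheta\in(0,1/2]$, some set of at most $Cn^24^{\vartheta n}$ points of $K$ has convex hull containing $\vartheta K$.*

**Theorem A.4** (Minkowski; Milman and Pajor, 2000). *We have $-K\subset nK$ and $\mathrm{Vol}(K\cap-K)\ge2^{-n}\mathrm{Vol}(K)$.*

**Standard facts.** If $S$ is symmetric, compact and convex of dimension at most $n$, any subset of $z+S$ is covered by at most $(1+2/\eta)^n$ translates of $\eta S$ centered in that subset. For compact convex sets, $A\subset P+\eta A$ with $0<\eta<1$ implies $(1-\eta)A\subset P$, by comparing support functions. Hypervolume is Hausdorff-continuous on compact convex sets (Hu and Yu, 2026, Theorems 4.9–4.10).

## B. Proofs for New Claims

If $F$ is a point, one policy has zero loss. We exclude this case.

### B.1. Proof of Theorem 4.1 (concentration)

For $B\subset[m]$, let $v_B=(v_i)_{i\in B}$ and $f_B=\prod_{i\notin B}v_i$.

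**Lemma B.1** (Estimates near the Nash point). *Let $|B|\le r$. For $x\in F$,*
$$f_B(x)\le4^r,\qquad \log\frac{f_B(x)}{f_B(o)}\le4r-\frac r2\|x-o\|_G.$$
*For $x\in G$, we also have $\sum_{i\in B}v_i(x)\le6r$.*

**Proof.** For $t\ge0$ we have $((1+t)/2)^2\ge\max\{t,1/4\}$. Therefore
$$f_B(x)\le4^re^{-\psi(x)}\le4^r.\tag{1}$$

First-order optimality of $x^*$ gives $\sum_iv_i(x)\le m$ on $F$. Take $x\in G$ and put $y_i=(1+v_i(x))/2$. With $\omega(t)=t-1-\log t\ge0$, we get $\sum_i\omega(y_i)\le\psi(x)/2\le r/2$. The inequality $2\log t\le t$ gives $t\le2\omega(t)+2$, so $\sum_{i\in B}y_i\le3r$. This proves the last claim.

Taking $x=g$, so that $y=v(o)$, yields
$$\log f_B(o)=-\frac{\psi(g)}2-\sum_{i\in B}\log y_i\ge-2r.\tag{2}$$

Convexity gives $\psi(o)\le r/2$. If $x\in F$ and $1<t<\|x-o\|_G$, then $o+(x-o)/t\in F\setminus G$. Hence $r<r/2+\psi(x)/t$. Together with $\psi\ge0$, this gives $\psi(x)\ge\frac r2(\|x-o\|_G-1)$ on $F$. Combine this with (1) and (2), using $\log4+5/2<4$. $\square$

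**Hypervolume as a measure on $F$.** Order the affine hull of $F$ by $\|x-o\|_F$, breaking ties lexicographically. Call this total order $\lhd$. If $x'\lhd x$, convexity of the gauge gives $(1-t)x+tx'\lhd x$ for all $t\in(0,1]$.

For $y\in D(v(F))$, let $x(y)$ be the least point of the compact set $\{x\in F:v(x)\ge y\}$. Define
$$\nu(A)=\mathrm{Vol}\{y\in D(v(F)):x(y)\in A\}.$$
Then $\nu(F)=\mathrm{HV}(v(F))$, and $\nu(A)\le\mathrm{HV}(v(A))$ for compact $A\subset F$.

Let $E_B$ be the set of points $x$ in the affine hull for which no $x'\lhd x$ satisfies $v_B(x')\ge v_B(x)$. The map $v_B$ is injective on $E_B$, so
$$\kappa_B(A)=\mathrm{Vol}_{|B|}\big(v_B(A\cap E_B)\big)$$
defines a locally finite measure. The sets $E_B$ and the selection $x(\cdot)$ are semialgebraic, which ensures measurability. For $B=\emptyset$, the measure is the unit mass at $o$. For $|B|>r$ it vanishes, since the image of $v_B$ has dimension at most $r$.

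**Lemma B.2** (Active-set formula). *For Borel $A\subset F$,*
$$\nu(A)=\sum_{|B|\le r}\int_Af_B\,d\kappa_B.$$

**Proof.** Fix $x\in F$ and $y\ge0$. We claim that $x(y)=x$ with tight coordinates exactly $B$ if and only if
$$x\in E_B,\qquad y_B=v_B(x),\qquad y_i<v_i(x)\quad(i\notin B).$$
Sufficiency follows from the definition of $E_B$. For necessity, suppose $x'\lhd x$ and $v_B(x')\ge v_B(x)$. Then $x'\in F$, since its gauge is at most one. A small step from $x$ toward $x'$ preserves all constraints and decreases the order, a contradiction.

Now apply Fubini's theorem. Integrating the coordinates outside $B$ gives $f_B(x)$, and integrating $y_B$ gives $\kappa_B$. $\square$

**Reduction to rays.** Dilations about $o$ preserve $E_B$. A dilation by $\lambda$ therefore multiplies $\kappa_B$ by $\lambda^b$, where $b=|B|$. For $b\ge1$, polar decomposition of this homogeneous measure gives
$$\int h\,d\kappa_B=\int_{\|u\|_G=1}\int_0^\infty h(o+tu)\,t^{b-1}\,dt\,\sigma_B(du)$$
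for a finite measure $\sigma_B$. The atom at $o$ belongs to every set under consideration, so it suffices to compare masses on each ray.

Fix $B$ and $u$, and let $T=1/\|u\|_F$. The function $\varphi(t)=\log f_B(o+tu)$ is smooth and concave on $[0,T)$. By Lemma B.1,
$$t\varphi'(t)\le\varphi(t)-\varphi(0)\le4r-rt/2.\tag{3}$$

**Part 1.** Substitute $s=t^{-2}$. The ray meets $F$ in $\{s\ge T^{-2}\}$ and meets $Q_\delta$ in $\{s\ge T^{-2}+\delta\}$. The density in $s$ is $p(s)=\frac12t^{b+2}e^{\varphi(t)}$. Since $b+2\le2r$,
$$(\log p)'(s)=-\frac{t^2}2\big(b+2+t\varphi'(t)\big)\ge-\frac{rt^2}2\Big(6-\frac t2\Big)\ge-64r.$$
Thus $p(s+\delta)\ge e^{-64r\delta}p(s)$. Integrating gives $\nu(Q_\delta)\ge e^{-64r\delta}\nu(F)$.

**Part 2.** Since $Q_1\subset G$, we have $\nu(G)\ge e^{-64r}\nu(F)$. By (3), $e^{\varphi(\lambda t)}\ge\lambda^{4r}e^{\varphi(t)}$. Changing variables on each ray gives $\nu(o+\lambda(G-o))\ge\lambda^{5r}\nu(G)$.

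**Part 3.** By Lemma B.1, $v_B(G)$ lies in a simplex of volume $(6r)^b/b!\le e^{6r}$. There are at most $(em/r)^r$ sets $B$ of size at most $r$. Hence
$$\nu(F)\le e^{64r}\nu(G)\le e^{64r}4^re^{6r}(em/r)^r\le e^{72r}(em/r)^r.$$
Since $\prod_iv_i(x^*)=1$, this is the claim. $\square$

### B.2. Proof of Theorem 5.1 (stagewise cover)

Call two points of a cone *$\lambda$-close* if $x\preceq\lambda x'$ and $x'\preceq\lambda x$ in its order.

**Lemma B.3** (One fiber). *Let $W$ be compact and convex of dimension at most $n$, where $n\ge2$. Suppose $W+(W-W)/R$ lies in a convex cone, with $R\ge1$. For $\eta\in(0,1]$, there is $N\subset W$ of size at most $(C/\eta)^nR^{(n-1)/2}$ such that each point of $W$ is $(1+\eta)$-close to a point of $N$.*

**Proof.** Apply Theorem A.2 about the centroid. If $\dim W<n$, apply it to the product of $W$ with a cube and project. We obtain at most $C^nR^{(n-1)/2}$ sets $z_j+S_j$ covering $W$, with each $z_j+2S_j$ inside the cone.

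Cover each $W\cap(z_j+S_j)$ by $(1+2/\eta)^n$ translates of $\eta S_j$ centered in it, and let $N$ collect the centers. If $y,y'\in z_j+S_j$ and $y-y'\in\eta S_j$, then $y'+(y'-y)/\eta\in z_j+2S_j$. This says $y\preceq(1+\eta)y'$. The reverse inequality is symmetric. $\square$

**Induction over stages.** Let $x^h$ and $F_h$ denote truncations after stage $h$. Order each $F_h$ by its own cone, so that truncation preserves order. Put $\lambda=1+1/(3H)$, so $\lambda^H\le3/2$, and let
$$M=(CH)^{d-1}(4b/a)^{(d-2)/2}.$$
We construct $N_h\subset F_h$ with $|N_h|\le M^h$ such that, for each $x\in I(a,b)$, the point $x^h$ is $\lambda^h$-close to a point of $N_h$. Start with $N_0=F_0=\{1\}$.

For $x'\in N_h$, define
$$W(x')=\{y\in F_{h+1}:\ y^h=x',\ \tfrac a2o^{h+1}\preceq y\preceq2b\,o^{h+1}\}.$$
This set is compact and convex, with dimension at most $d-1$. For $y,y',y''$ in it, $y+\frac a{4b}(y'-y'')\succeq0$. Apply Lemma B.3 with $R=4b/a$ and $\eta=1/(3H)$. Let $N_{h+1}$ be the union of the resulting sets.

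To verify the property, take $x\in I(a,b)$ and a Markov policy realizing it. The state distribution at stage $h+1$ is linear in the truncated occupancy vector. Appending this policy's next decision rule is therefore a linear map $T$ with $T(F_h)\subset F_{h+1}$ and $Tx^h=x^{h+1}$. Such a map preserves order.

If $x'\in N_h$ is $\lambda^h$-close to $x^h$, then $Tx'$ is $\lambda^h$-close to $x^{h+1}$. In particular $Tx'\in W(x')$, so $Tx'$ is $\lambda$-close to a point of $N_{h+1}$. This completes the induction.

**From the net to policies.** Each $x\in I(a,b)$ has some $x'\in N_H$ with $x'/2\preceq x\preceq3x'/2$. Cone elements with first coordinate one lie in $F$, so $x'\pm2(x-x')\in F$. Thus $x\in x'+S/2$, where $S=(F-x')\cap(x'-F)$.

Let $r=H(d-1)$. Choose $Y\subset S$ with $|Y|\le5^r$ and $S\subset Y+S/2$. Then $S/2\subset\mathrm{conv}\,Y$. By Carathéodory's theorem, each point of $x'+Y\subset F$ mixes at most $r+1$ deterministic policies. Since $r\le2k$, the total is at most
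$$(r+1)5^rM^H\le(CH^4b/a)^{k/2}.\qquad\square$$

### B.3. Upper bounds in Theorems 6.1 and 6.2

**Reward-aware.** We show that the intervals in Construction 1 cover $Q_\delta$. By Theorem A.4 and the inclusion $(G-g)/2\subset G-o$,
$$o-G\subset G-G\subset(r+1)(G-g)\subset2(r+1)(G-o).$$
Hence $\|-z\|_F\le2(r+1)\|z\|_G$. For $x=o+z\in F$, the definition of the gauge gives
$$(1-\|z\|_F)\,o\preceq x\preceq(1+\|-z\|_F)\,o.$$

Take $x\in Q_\delta$, and let $j\ge0$ be least with $\|z\|_G\le2^j$. The right coefficient is at most $(2r+3)2^j$. The left coefficient is at least $(1-\|z\|_F^2)/2\ge\delta4^j/8$. For $j\ge1$ this uses $\|z\|_G>2^{j-1}$, and for $j=0$ it uses $(1+\delta)\|z\|_F^2\le1$.

Thus the portfolio's hull contains $Q_\delta$, and Theorem 4.1 bounds its loss by $64r\delta=\varepsilon$. Its size is at most
$$\sum_{j\ge0}\big(CH^4r\,2^{-j}/\delta\big)^{k/2}\le(Cd^2H^6/\varepsilon)^{k/2}.$$

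**Reward-free.** Let $o$ instead be the centroid of $F$, and put $\delta=\varepsilon/(2m)$. Theorem A.4 gives $(1-\delta)F+\delta o\subset I(\delta,r+1)$. Theorem 5.1 covers this interval with $(CdH^5m/\varepsilon)^{k/2}$ policies. Every nonnegative reward model satisfies $v((1-\delta)x+\delta o)\ge(1-\delta)v(x)$. The loss is therefore at most $-m\log(1-\delta)\le\varepsilon$. $\square$

### B.4. Lower bounds in Theorems 6.1 and 6.2

Here and in B.6, we describe instances with compact action sets and bound all portfolios of a given size. Restricting to a fine finite subset preserves these bounds. By continuity, it changes the optimal hypervolume arbitrarily little. The conclusions thus hold for finite MDPs.

We use two elementary inequalities. Let $X=\{z_l\}\subset\mathbb R^k$ and $u\ge0$, and suppose a convex combination satisfies $\sum_l\lambda_lz_l\ge u$. Expanding around $u$ gives
$$\sum_l\lambda_l\|z_l\|_2^2\ge\|u\|_2^2+\mathrm{dist}(u,X)^2.\tag{4}$$
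Also, for $k\ge1$ and $0\le\alpha\le k/2$,
$$e^{-\alpha}+(1-e^{-\alpha})e^{-k}\le e^{-\alpha/4}.\tag{5}$$
Indeed, $e^{-\alpha/4}-e^{-\alpha}\ge\frac34e^{-\alpha/4}(1-e^{-\alpha})$ and $\frac34e^{-k/8}\ge e^{-k}$.

**Hard instance.** Use one state, actions $a\in[0,k^{-1/2}]^{d-2}$, and
$$\phi_h(a)=(1,a,\|a\|_2^2)/\sqrt3,\qquad\mu_h=\sqrt3\,e_1.$$
Since $\|a\|_2^2\le1/H$, the features have norm at most one. A deterministic policy is a point $z\in Z=[0,k^{-1/2}]^k$. Fix a portfolio $X\subset Z$ of size $L$. Recall that a Euclidean ball of radius $t$ has volume at most $(t\sqrt{2\pi e/k})^k$.

**Reward-aware.** Let the first $k$ objectives pay the respective action coordinates. Let the next $k$ each pay $1/H-\|a\|_2^2$ per stage, and let the rest pay $1/H$. By (4) and Jensen's inequality,
$$\mathrm{HV}(\mathcal C^*)=\int_Z(1-\|u\|_2^2)^k\,du\ge\Big(\frac2{3\sqrt k}\Big)^k.$$
Let $u$ have density proportional to this integrand. Inequality (4) gives
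$$e^{-\ell(X)}\le\frac{\int_Z(1-\|u\|_2^2-\mathrm{dist}(u,X)^2)_+^k\,du}{\mathrm{HV}(\mathcal C^*)}\le\mathbb E\,e^{-k\,\mathrm{dist}(u,X)^2}.$$
For $t=L^{-1/k}/17$, a union bound yields
$$\Pr(\mathrm{dist}(u,X)\le t)\le L\big(\tfrac32\sqrt{2\pi e}\,t\big)^k\le e^{-k}.$$
Applying (5) with $\alpha=kt^2$ gives $\ell(X)\ge kL^{-2/k}/1156$. Since $k\ge dH/3$, Theorem 6.1 follows.

**Reward-free.** By the same ball-volume bound, some $u\in Z$ has distance at least $L^{-1/k}/5$ from $X$. Let all $m$ objectives pay $1/H-\|a-u_h\|_2^2$ at stage $h$, where $u_h$ is the $h$-th block of $u$. These rewards lie in $[0,1]$ and are linear in $\phi_h$. The optimal hypervolume is one, while the portfolio attains at most $(1-L^{-2/k}/25)^m$. So $\ell(X)\ge mL^{-2/k}/25$, which proves Theorem 6.2. $\square$

### B.5. Upper bound in Theorem 6.3

Apply Section 4 to $F=\mathcal C^*$ with $v$ the identity, and let $n=\dim F\le r$. Write
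$$\tau=\frac{2\log L}{r-1},\qquad\theta=-\log(1-e^{-\tau}).$$
Then
$$\max\{e^{-\tau},\log(1/\tau)\}\le\theta\le\log(1+1/\tau).\tag{6}$$
Each point of $F$ costs at most $r+1$ policies. Theorem 4.1(3) therefore gives $\Lambda\le73r\log(em/r)$. It remains to prove $\Lambda\le Cr\theta$.

**Large budgets.** Fix $\delta\in(0,1]$ and put $\gamma=\delta/6$. Let
$$K=\{z:\|z\|_F+\|z\|_G\le1\},\qquad S=\tfrac14\big((G-g)\cap(g-G)\big).$$
We have $S\subset(G-o)/2\subset K\subset G-o$, and Theorem A.4 gives $\mathrm{Vol}(K)\le8^n\mathrm{Vol}(S)$. A maximal packing by translates of $S/2$ centered in $K$ shows that at most $24^n$ translates of $S$ cover $K$.

Intersect each translate with $K$. Apply Theorem A.1 to each piece about its own centroid, with $\eta=\gamma/4$. The convex hull $P$ of all resulting vertices satisfies $K\subset P+(\gamma/2)S$. Hence $P\subset K\subset(1+\gamma)P$, and $P$ has at most $C^n\gamma^{-(n-1)/2}$ vertices $p_j$.

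Every $z$ can be written as $\sum_ja_jp_j$ with $a_j\ge0$ and $\sum_ja_j\le(1+\gamma)(\|z\|_F+\|z\|_G)$. Since $\|p_j\|_F\le1-\|p_j\|_G$ and $\sum_ja_j\|p_j\|_G\ge\|z\|_G$,
$$\sum_ja_j\|p_j\|_F\le\|z\|_F+\tfrac\delta3\|z\|_G\le\big(\|z\|_F^2+\delta\|z\|_G^2\big)^{1/2}.$$
So $Q_\delta$ lies in the hull of $o$ and the points $o+p_j/\|p_j\|_F\in F$.

For an absolute constant $C_1\ge2$, these points cost at most $(C_1/\delta)^{(r-1)/2}$ policies. If $e^\tau\ge C_1$, take $\delta=C_1e^{-\tau}$. By Theorem 4.1(1) and (6), the loss is at most $64C_1r\theta$.

**Small budgets.** Apply Theorem A.3 to $G-g$ and add the point $x^*$. With $\lambda=\vartheta/2$, the resulting hull contains $o+\lambda(G-o)$, because
$$o+\lambda(x-o)=\frac{1-\lambda}2x^*+\frac{1+\lambda}2\Big(g+\frac{2\lambda}{1+\lambda}(x-g)\Big).$$
By Theorem 4.1(2), at most $C_2r^34^{\vartheta r}$ policies attain loss at most $64r+5r\log(2/\vartheta)$, where $C_2$ is absolute.

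If $L\ge(C_2r^3)^2$, choose $\vartheta=\min\{1/2,\log L/(4r)\}$. This respects the budget and gives loss at most $Cr\log(2+r/\log L)$.

Otherwise choose $\vartheta=1/r$, which uses $N\le4C_2r^3$ policies. Their hull is a union of at most $N^{r+1}$ hulls of $r+1$ policies. Hypervolume is subadditive under unions, so one of these has loss at most $Cr\log r$. Here $\log L\le C\log r$, so this is again at most $Cr\log(2+r/\log L)$.

When $e^\tau<C_1$, (6) gives $\log(2+r/\log L)\le C\theta$. This completes the upper bound. $\square$

### B.6. Lower bound in Theorem 6.3 and proof of Theorem 6.4

After scaling, any finite set of nonnegative vectors is the set of returns of a one-step MDP. Unused objectives below have constant return one.

**Lemma B.4** (Curved instance). *For $2\le r\le m$, we have $\Lambda(m,r,L)\ge(r-1)L^{-2/(r-1)}/256$.*

**Proof.** Put $k=r-1$ and take the returns $(z,1-\|z\|_2^2)$ with $z\ge0$ and $\|z\|_2\le1$. By (4), their hull dominates exactly $\{(u,y)\ge0:y\le1-\|u\|_2^2\}$.

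Draw $(u,y)$ uniformly from this region and let $\sigma=1-\|u\|_2^2-y$. Then $\Pr(\sigma\ge s)=(1-s)^{k/2+1}$. Given $\sigma$, the point $u$ is uniform on the positive part of the ball of radius $\sqrt{1-\sigma}$.

By (4), a portfolio $X$ dominates $(u,y)$ only if $\mathrm{dist}(u,X)^2\le\sigma$. For $\sigma\le s:=L^{-2/k}/32$, this has conditional probability at most
$$L\Big(\frac{4\sigma}{1-\sigma}\Big)^{k/2}\le(4/31)^{k/2}\le e^{-k}.$$
Apply (5) with $\alpha=ks/2$. $\square$

**Lemma B.5** (Flat instance). *Let $p\ge2$ and $n\ge1$ be integers with $pn\le m$. Put*
$$Z=\Big\{z\in\mathbb R^p_+:\ \sum_jz_j=p,\ \|z-\mathbf 1\|_2^2\le2p/n\Big\},$$
*and let $v(z)$ repeat each coordinate $n$ times. For every $X\subset Z$ of size at most $L$ and every integer $q\ge1$,*
$$\mathrm{HV}(v(Z))\ge\frac{p^{pn}(n!)^p}{2\,(pn)!},\qquad\log\mathrm{HV}(v(\mathrm{conv}\,X))\le q\log L+3p\Big(\frac{n^2}q\Big)^{1/3}.$$

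**Proof.** Taking the maximum within each group of $n$ coordinates gives, for compact $P\subset\mathbb R^p_+$,
$$\mathrm{HV}(v(P))=\int_{D(P)}\prod_jnu_j^{n-1}\,du.$$
Over the simplex $\{u\ge0:\sum_ju_j\le p\}$, this integral equals $p^{pn}(n!)^p/(pn)!$. Under the normalized measure, $z=pu/\sum_ju_j$ is $p$ times a $\mathrm{Dirichlet}(n,\dots,n)$ vector. Hence
$$\mathbb E\|z-\mathbf 1\|_2^2=\frac{p(p-1)}{pn+1}\le\frac pn.$$
By Markov's inequality, $z\in Z$ with probability at least $1/2$. Since $u\le z$, the first bound follows.

For the second bound, take $z\in\mathrm{conv}\,X$ and sample $q$ points from a distribution on $X$ with mean $z$. Their average has mean squared error at most $\rho^2=2p/(nq)$. So $z$ is within $\rho$ of one of at most $L^q$ averages $z'\in Z$.

Consequently each $u\in D(\mathrm{conv}\,X)$ satisfies $\sum_j(u_j-z'_j)_+^2\le\rho^2$ for some such $z'$. For any $\beta>0$,
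$$\mathrm{HV}(v(\mathrm{conv}\,X))\le e^{\beta\rho^2}\sum_{z'}\prod_j\int_0^\infty nt^{n-1}e^{-\beta(t-z'_j)_+^2}\,dt.$$
Let $\xi\ge0$ satisfy $\Pr(\xi>t)=e^{-t^2}$. Each integral equals $\mathbb E(z_j'+\xi/\sqrt\beta)^n$. Moreover $(\mathbb E\xi^n)^{1/n}\le(n!)^{1/(2n)}\le\sqrt n$. By Minkowski's inequality and AM–GM, the right side is at most
$$L^qe^{\beta\rho^2}\big(1+\sqrt{n/\beta}\big)^{pn}.$$
Choose $\beta=n(nq)^{2/3}$. $\square$

**Conclusion of Theorem 6.3.** Let $w=\min\{\log(em/r),\theta\}$. Since $e^{-\tau}=1-e^{-\theta}$, Lemma B.4 gives $\Lambda\ge cr\min\{w,1\}$. This suffices when $w\le60$.

For $w>60$, take $p=r+1$, $n=\lfloor e^{w/2}\rfloor$ and $q=n^2$. The definition of $w$ and (6) give $pn\le m$ and $q\log L\le r$. The flat instance has dimension $r$, and Stirling's bounds give
$$\mathrm{HV}(v(Z))\ge\frac{(2\pi n)^{p/2}}{2e\sqrt{pn}}\ge n^{r/2}.$$
Every portfolio of size $L$ has log-hypervolume at most $r+3p\le6r$. Hence $\Lambda\ge\frac r2\log n-6r\ge rw/8$. $\square$

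**Proof of Theorem 6.4.** Normalize the Nash point to $\mathbf 1$. Then $D(\mathcal C^*)\subset\{y\ge0:\sum_iy_i\le m\}$, which has volume $m^m/m!\le e^m$. The Nash point has hypervolume one and mixes at most $m+1$ policies. This proves the upper bound.

The lower bound is trivial if $\log L>m$. Otherwise apply Lemma B.5 with $p=m$, $n=1$ and $q=\lceil(m/\log L)^{3/4}\rceil$. The optimal log-hypervolume is at least $m-\log(2e\sqrt m)$. Every portfolio of size $L$ has log-hypervolume at most $5m^{3/4}(\log L)^{1/4}$. Finally, $\log(2e\sqrt m)\le2m^{3/4}(\log L)^{1/4}$ for $m\ge2$ and $L\ge3$. $\square$
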